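# Exact Asymptotic Error of LOCC Conversion and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kumagai and Hayashi showed that many copies of a bipartite pure state can be converted into copies of another one and then recovered by LOCC, with vanishing total error, exactly when the conversion characteristic $C$ of the pair equals 1. We determine the limit of this error for all finite-dimensional pairs in which neither state has a flat Schmidt spectrum. The minimum sum of the two Bures distances converges to $\big[1-\sqrt{2/(C^{1/2}+C^{-1/2})}\big]^{1/2}$ if $C\ge C_*$, and to a strictly smaller value if $C<C_*$. Here $C_*\approx0.0915$ is an explicit algebraic number. For non-lattice states, local unitary conversion is therefore asymptotically optimal precisely when $C\ge C_*$. For $C\ne1$ we also find the entire asymptotic trade-off between the conversion and recovery fidelities, at every second-order rate and with any loss of order $\sqrt n$ out of $n$ copies. This yields the limit below the threshold as an explicit finite-dimensional optimization.

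## I. Introduction

Local operations and classical communication (LOCC) convert copies of a pure entangled state $\psi$ into copies of another one $\phi$ at the ratio of their entanglement entropies [1]. The rates in the two directions are reciprocal, but the initial copies cannot always be recovered. Kumagai and Hayashi proved this for entanglement concentration, where they also found the exact trade-off between the two errors [2]. They further derived the second-order asymptotics of a single conversion between general pure states [3].

Building on that work, Ito, Kumagai and Hayashi [4] proved that the minimum conversion-recovery error (MCRE) tends to zero if and only if a quantity $C$, the conversion characteristic, equals 1. They also computed the error of local unitary (LU) conversion between non-lattice states. They did not determine the MCRE for $C\neq1$. They left open both the exact trade-off for general LOCC and the improvement obtained by giving up $O(\sqrt n)$ copies.

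The condition $C=1$ has since been studied under the name of resource resonance [5]. The analysis of a single conversion has been extended to thermodynamics, moderate deviations and quantum dichotomies [6–8], and optimal one-shot approximations are treated in [9, 10]. Conversion through a storage of restricted dimension was solved in [11], where only the final state is compared with a target. These results do not determine the MCRE, in which one intermediate state must both approximate the target and permit recovery.

We solve this joint problem for finite-dimensional states whose Schmidt spectra are not flat. First, we show that the MCRE converges, and that its limit equals the LU expression of [4] if and only if $C\ge C_*\approx0.0915$. No non-lattice assumption is needed for this statement. Second, for $C\neq1$ we give explicit inequalities describing all achievable pairs of fidelities, with or without a loss of order $\sqrt n$. This answers the two questions of [4] mentioned above.

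Several ingredients come from earlier work. The averaging argument that removes mixed outputs is due to Vidal, Jonathan and Nielsen [9]. The passage to normal distributions under a stochastic order, and the piecewise form of the optimizer, extend the one-step analysis of [3]. We use the steepest approximation of [12]. Our dual bound combines the variational formula for the fidelity [13] with the standard use of monotone functions as multipliers for dominance constraints, as in [14].

Section II states the formula for the MCRE. Section III describes the trade-off, and Sec. IV concludes. The proofs are in the Appendices.

## II. Minimum Error of Conversion and Recovery without Loss

Let $\psi$ and $\phi$ be pure states of a finite-dimensional bipartite system. Let $P_\psi$ be the distribution of squared Schmidt coefficients of $\psi$, and let $S_\psi$ and $V_\psi$ be the mean and variance of $-\log P_\psi$ under $P_\psi$. **Throughout, we assume $V_\psi,V_\phi>0$**, that is, neither distribution is uniform on its support. Put

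$$
C=\frac{S_\psi V_\phi}{V_\psi S_\phi},\qquad L=C^{-1/4},\qquad F_0=\sqrt{\frac{2}{C^{1/2}+C^{-1/2}}}.
$$

With the fidelity $F(\rho,\phi)=\sqrt{\langle\phi|\rho|\phi\rangle}$ and the Bures distance $B=\sqrt{1-F}$, the MCRE of [4] is

$$
\delta_n(\psi,\phi)=\inf_{m\in\mathbb N,\ \Gamma,\Lambda:\,\mathrm{LOCC}}\Big[B\big(\Gamma(\psi^{\otimes n}),\phi^{\otimes m}\big)+B\big(\Lambda\circ\Gamma(\psi^{\otimes n}),\psi^{\otimes n}\big)\Big].\tag{1}
$$

**Theorem 1.** *Let $V_\psi,V_\phi>0$. The limit $\Delta(C)=\lim_n\delta_n(\psi,\phi)$ exists and depends only on $C$. The equation*

$$
(L-F_0)^2=2(1-F_0)(3-F_0)\tag{2}
$$

*has exactly one root $C=C_*\approx0.0915$ in $(0,1)$, and*

$$
\Delta(C)=\sqrt{1-F_0}\quad\text{if }C\ge C_*,\qquad\qquad \Delta(C)<\sqrt{1-F_0}\quad\text{if }C<C_*.
$$

The proof is in Appendices A and C. Near the reversible point, the theorem gives $\Delta(C)=|C-1|/4+O((C-1)^2)$.

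A state is called lattice if the finite values of $\log P_\psi$ lie in an arithmetic progression. Theorem 2 of [4] states that the optimal LU error between two non-lattice states tends to $\sqrt{1-F_0}$. For such states with $C\ge C_*$, measurements and communication thus give no asymptotic advantage in (1). When $C<C_*$, accepting a small recovery error reduces the conversion error by a larger amount. Since $F_0$ is invariant under $C\mapsto1/C$, we then have $\Delta(C)<\Delta(1/C)$. The error of the round trip depends on which state it starts from.

## III. Trade-off between Conversion and Recovery

### A. Reduction to Normal Distributions

We now fix the numbers $m_n$ of target copies and $l_n$ of recovered copies:

$$
m_n=\frac{nS_\psi+b\sqrt{nV_\psi}}{S_\phi}+o(\sqrt n),\qquad l_n=n-\frac{\beta\sqrt{nV_\psi}}{S_\psi}+o(\sqrt n),
$$

where $b\in\mathbb R$ and $\beta\ge0$. Let $\mathcal R(b,\beta)$ be the set of $(F_1,F_2)\in[0,1]^2$ for which some LOCC maps $\Gamma_n,\Lambda_n$ satisfy

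$$
\liminf_n F\big(\Gamma_n(\psi^{\otimes n}),\phi^{\otimes m_n}\big)\ge F_1,\qquad \liminf_n F\big(\Lambda_n\circ\Gamma_n(\psi^{\otimes n}),\psi^{\otimes l_n}\big)\ge F_2.
$$

Let $\mu,\nu,\mu'$ be the densities of $N(0,1)$, $N(b,C)$ and $N(-\beta,1)$. For densities we write $F(\rho,\nu)=\int\sqrt{\rho\nu}$ and $\rho(I)=\int_I\rho$. We call a pair $(\rho_1,\rho_2)$ of probability densities *admissible* if

$$
\int_{-\infty}^x\mu\le\int_{-\infty}^x\rho_1\le\int_{-\infty}^x\rho_2\qquad\text{for all }x.
$$

**Proposition 1.** *The set $\mathcal R(b,\beta)$ is the closure of the set of $(F_1,F_2)\in[0,1]^2$ such that $F_1\le F(\rho_1,\nu)$ and $F_2\le F(\rho_2,\mu')$ for some admissible pair. Moreover, the infimum (1), with recovery target $\psi^{\otimes l_n}$, converges to*

$$
\inf_{b\in\mathbb R}\ \min_{(F_1,F_2)\in\mathcal R(b,\beta)}\Big[\sqrt{1-F_1}+\sqrt{1-F_2}\Big].\tag{3}
$$

The proof is in Appendix A.

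### B. The Explicit Form of the Trade-off

Let $C\ne1$, and put $\varsigma=\operatorname{sgn}(1-C)$, $x_1=b/(1-C)$ and $x_2=(b+C\beta)/(1-C)$. Define the disjoint half-lines

$$
(I_1,I_2)=\begin{cases}\big((-\infty,x_1),\,(x_2,\infty)\big)&\text{if }C<1,\\ \big((x_1,\infty),\,(-\infty,x_2)\big)&\text{if }C>1.\end{cases}
$$

Thus $\nu/\mu$ increases exactly on $I_1$, and $\nu/\mu'$ decreases exactly on $I_2$. With $t_+=\max(t,0)$, set

$$
W_1(\alpha_1)=\int_{I_1}\big[\varsigma(\sqrt\mu-\alpha_1\sqrt\nu)\big]_+^2,\qquad W_2(\alpha_1,\alpha_2)=\int_{I_2}\big[\varsigma(\alpha_2\sqrt{\mu'}-\alpha_1\sqrt\nu)\big]_+^2 .
$$

Each of these is a sum of three Gaussian integrals over a half-line.

**Theorem 2.** *Let $V_\psi,V_\phi>0$, $C\neq1$, $b\in\mathbb R$ and $\beta\ge0$. A point $(F_1,F_2)\in[0,1]^2$ belongs to $\mathcal R(b,\beta)$ if and only if, for all $\alpha_1,\alpha_2>0$, the first radicand below is nonnegative and*

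$$
\sqrt{1+\alpha_1^2-2\alpha_1F_1-W_1(\alpha_1)}+\sqrt{1+\alpha_2^2-2\alpha_2F_2}\ \ge\ \sqrt{W_2(\alpha_1,\alpha_2)}.\tag{4}
$$

Appendix B proves this and constructs optimal densities. Together, (3) and (4) give $\Delta(C)$ below the threshold. They also give the exact improvement obtained from a loss of order $\sqrt n$.

### C. The Limit of a Small Conversion Characteristic

The LU expression tends to 1 as $C\to0$. The MCRE does not.

**Theorem 3.** *We have*

$$
\lim_{C\to0}\Delta(C)=\min_{0\le t\le1}\Big[\sqrt{1-\sqrt t}+\sqrt{1-\sqrt{1-t^2}}\Big]\approx0.885.
$$

The proof is in Appendix D. For concentration into EPR pairs, the result of [2] instead forces the limit of (1) to be 1. In that setting the output space cannot hold a Schmidt rank larger than that of the typical part of the target. When $V_\phi>0$ it has exponentially many additional dimensions, and our protocols use them.

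## IV. Conclusion

### A. Summary

For pure states with non-flat Schmidt spectra, we have refined the reversibility criterion of [4] to the exact limit of the MCRE. This limit equals the LU expression precisely when $C\ge C_*$. For $C\ne1$, Theorem 2 describes the full second-order trade-off, including a loss in the recovery.

### B. Future Works

For $C<C_*$ we have an explicit optimization but no elementary closed form. We have not estimated the speed of convergence in $n$. It would also be interesting to solve the variational problem for longer chains of conversions.

## Appendix A: From LOCC to Ordered Densities

We prove Proposition 1. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For nonincreasing probability vectors, $p\prec r$ means that each partial sum of $p$ is at most the corresponding one of $r$. We use three known facts about sorted vectors of squared Schmidt coefficients.

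- A pure state with vector $p$ can be converted exactly by LOCC into one with vector $r$ if $p\prec r$ [15].
- If LOCC produces from $p$ pure states with vectors $r^{(j)}$ and probabilities $\pi_j$, then $p\prec\sum_j\pi_jr^{(j)}$ [16].
- The fidelity of pure states with vectors $p$ and $r$ is at most $F(p,r)=\sum_i\sqrt{p(i)r(i)}$ [9].

Let $p_0,p_1,p_2$ be the sorted vectors of $\psi^{\otimes n}$, $\phi^{\otimes m_n}$ and $\psi^{\otimes l_n}$. We suppress their dependence on $n$.

**Lemma 1.** *For any LOCC maps $\Gamma,\Lambda$, there are nonincreasing probability vectors with $p_0\prec r_1\prec r_2$ such that the conversion and recovery fidelities are at most $F(r_1,p_1)$ and $F(r_2,p_2)$.*

*Proof.* Refine all local operations so that every branch is pure. Let $r_1$ and $r_2$ be the averages of the sorted vectors after $\Gamma$ and after $\Lambda\circ\Gamma$. The second fact, applied to $\Gamma$ and then to $\Lambda$ on each branch, gives $p_0\prec r_1\prec r_2$. The squared fidelity with a pure target is linear in the state. The function $F(r,p)^2=\sum_{i,j}\sqrt{p(i)p(j)r(i)r(j)}$ is concave in $r$. The third fact and Jensen's inequality finish the proof. ∎

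We say that a sequence of probability vectors $r$ has *profile* $\rho$ if, for $i\sim r$, the variable $X_r(i)=(-\log r(i)-nS_\psi)/\sqrt{nV_\psi}$ converges in law to the density $\rho$. By the central limit theorem, $p_0,p_1,p_2$ have profiles $\mu,\nu,\mu'$.

For sorted $r$, the bound $ir(i)\le1$ and a count of indices give

$$
\Pr[-\log r(i)\le y]\le\Pr[\log i\le y]\le\Pr[-\log r(i)\le y+n^{1/4}]+e^{-n^{1/4}}.\tag{A1}
$$

Put $k_n(x)=\exp(nS_\psi+x\sqrt{nV_\psi})$. If $r$ has profile $\rho$, its sorted version $r^\downarrow$ therefore satisfies

$$
\sum_{i\le k_n(x)}r^\downarrow(i)\longrightarrow\int_{-\infty}^x\rho .\tag{A2}
$$

The convergence is uniform in $x$, because the limit is a continuous distribution function.

### 1. Achievability

Let $(\rho_1,\rho_2)$ be admissible. Suppose $h$ is continuous, bounded, bounded away from zero, and $\int h\nu=1$. The normalized vector $r\propto h(X_{p_1})p_1$ satisfies $\log r=\log p_1+O(1)$ on its support. Hence it has profile $h\nu$, and $F(r,p_1)\to F(h\nu,\nu)$.

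Such densities $h\nu$ are $L^1$-dense among all densities. A diagonal argument gives vectors $r_1$, supported within the support of $p_1$, with profile $\rho_1$ and $F(r_1,p_1)\to F(\rho_1,\nu)$. Construct $r_2$ from $p_2$ and $\rho_2$ in the same way. Let $\chi_j$ be the pure state with squared coefficients $r_j$ in the Schmidt basis of the $j$th target.

By (A2) and admissibility, the partial sums of $p_0$ exceed those of $r_1^\downarrow$ by at most some $\varepsilon_n\to0$. Move mass $\varepsilon_n$ from the smallest entries of $r_1$ to the largest one. The resulting vector majorizes $p_0$. Thus LOCC converts $\psi^{\otimes n}$ to $\chi_1$ with vanishing error, and likewise $\chi_1$ to $\chi_2$. The triangle inequality and monotonicity of $B$ show that the composition achieves $(F(\rho_1,\nu),F(\rho_2,\mu'))$. Another diagonal argument shows that $\mathcal R(b,\beta)$ is closed.

### 2. Impossibility

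Take $r_1,r_2$ from Lemma 1 and fix a partition of $\mathbb R$ into finitely many intervals. Assign the index $i$ to the cell containing $k_n^{-1}(i)$. Along a subsequence, the cell masses of $r_1$ and $r_2$ converge. Let $\rho_j$ have these limiting masses and be proportional to $\mu$ on each cell.

The admissibility inequalities hold at the endpoints of the cells by (A2). They hold inside the cells because all three distribution functions are affine in $\Phi$ there.

Define $\tilde\nu$ and $\tilde\mu'$ from the cell masses of $\nu$ and $\mu'$ in the same way. By the Cauchy–Schwarz inequality on each cell, the limiting fidelities are at most

$$
F(\rho_1,\tilde\nu)\le F(\rho_1,\nu)+\|\tilde\nu-\nu\|_1^{1/2},\qquad F(\rho_2,\tilde\mu')\le F(\rho_2,\mu')+\|\tilde\mu'-\mu'\|_1^{1/2}.
$$

A suitable partition makes both remainders arbitrarily small. This proves the description of $\mathcal R(b,\beta)$, and the argument also applies along subsequences.

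### 3. Optimization of the Number of Target Copies

Achievability shows that the upper limit of the error is at most (3). The admissible pair $(\mu,\mu')$ shows that (3) is less than 1.

For the lower limit, take nearly optimal protocols. Pass to a subsequence attaining it, on which the fidelities converge to $F_1,F_2$ and $(m_nS_\phi-nS_\psi)/\sqrt{nV_\psi}\to b\in[-\infty,\infty]$. Finite $b$ has just been treated.

If $b=+\infty$, Chebyshev's inequality and (A1) show that the $p_1$-mass of $\{i\le k_n(x)\}$ tends to 0. Hence $F_1^2\le1-\Phi(x)$ for all $x$, and $F_1=0$.

If $b=-\infty$, this mass tends to 1. The $r_1$-mass of the same set, and hence its $r_2$-mass, is then at least $F_1^2-o(1)$. So $F_2\le\sqrt{\Phi(x+\beta)}+\sqrt{1-F_1^2}$ for all $x$.

In both cases $F_1^2+F_2^2\le1$. Choose a unit vector of $\mathbb R^3$ whose first two coordinates are $F_1,F_2$. The triangle inequality with the first two basis vectors gives $\sqrt{1-F_1}+\sqrt{1-F_2}\ge1$. This proves (3). ∎

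## Appendix B: Solution of the Variational Problem

### 1. An Upper Bound on the Fidelities

**Lemma 2.** *Let $w_1,w_2>0$, and let $u,g$ be positive functions such that $g$ and $u+g$ are nondecreasing. Every admissible pair satisfies*

$$
2w_1F(\rho_1,\nu)+2w_2F(\rho_2,\mu')\le\int\Big[(u+g)\mu+\frac{w_1^2\nu}{u}+\frac{w_2^2\mu'}{g}\Big].\tag{B1}
$$

*Proof.* Use $2w_1\sqrt{\rho_1\nu}\le u\rho_1+w_1^2\nu/u$ and $2w_2\sqrt{\rho_2\mu'}\le g\rho_2+w_2^2\mu'/g$. Admissibility gives $\int g\rho_2\le\int g\rho_1$ and $\int(u+g)\rho_1\le\int(u+g)\mu$. ∎

Now let $C\neq1$. Put $A_1=w_1\sqrt\nu$ and $A_2=w_2\sqrt{\mu'}$. For $p,q>0$ define the nonempty half-lines

$$
J_1=\{x\in I_1:\varsigma(\sqrt\mu-A_1/p)>0\},\qquad J_2=\{x\in I_2:\varsigma(A_2/q-A_1/p)>0\}.
$$

Define two positive functions, not yet normalized, by

$$
(\sqrt{\rho_1},\sqrt{\rho_2})=\begin{cases}(\sqrt\mu,\ A_2/q)&\text{on }J_1,\\[2pt] \dfrac{A_1+A_2}{p+q}\,(1,1)&\text{on }J_2,\\[6pt] (A_1/p,\ A_2/q)&\text{elsewhere.}\end{cases}\tag{B2}
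$$

Set $u=A_1/\sqrt{\rho_1}$ and $g=A_2/\sqrt{\rho_2}$. Then $u+g$ equals $q+A_1/\sqrt\mu$ on $J_1$ and $p+q$ elsewhere. The function $g$ equals $(p+q)A_2/(A_1+A_2)$ on $J_2$ and $q$ elsewhere. Both are nondecreasing, by the definitions of $I_j$ and $J_j$. With $\alpha_1=w_1/p$ and $\alpha_2=w_2/q$, the right side of (B1) equals

$$
\mathcal D(p,q)=p\big[1+\alpha_1^2-W_1(\alpha_1)\big]+q(1+\alpha_2^2)-\frac{pq}{p+q}W_2(\alpha_1,\alpha_2).\tag{B3}
$$

For fixed $w_1,w_2$ this function is continuously differentiable. Differentiation under the integral gives

$$
\partial_p\mathcal D=1-\int\rho_1,\qquad\partial_q\mathcal D=1-\int\rho_2.\tag{B4}
$$

We will also use that $\rho_2/\mu=w_2^2\mu'/(g^2\mu)$ is nonincreasing and nonconstant.

### 2. Attainment of the Bound

We first show that $\mathcal D$ has a minimizer with $p,q>0$. From (B1), $\mathcal D\ge(p+q)\mu(I_2)$ and $\mathcal D\ge w_2^2\mu'(I_1)/q$. So only $p\to0$ needs attention. If $C<1$, then $u\le p$ everywhere. If $\beta>0$, then $u=p$ between $x_1$ and $x_2$. In both cases $\mathcal D\to\infty$ as $p\to0$.

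If $C>1$ and $\beta=0$, then $J_j=I_j$ for small $p$, and $\mathcal D$ extends smoothly to $p=0$. A minimizer on this edge would have $\int\rho_2=1$. Since $I_2$ is a left half-line, it would also have $\partial_p\mathcal D=\mu(I_2)-\rho_2(I_2)<0$, a contradiction.

Fix a minimizer. By (B4), $\rho_1$ and $\rho_2$ are probability densities. We check admissibility for $C<1$. For $C>1$, exchange left and right and reverse the inequalities between densities and between masses.

Write $J_1=(-\infty,t_1)$ and $J_2=(t_2,\infty)$. Call $t_1$ regular if $A_1/p=\sqrt\mu$ there. Otherwise $A_1/p<\sqrt\mu$ on the whole line. Call $t_2$ regular if $A_1/p=A_2/q$ there. Otherwise $A_1/p<A_2/q$ on the whole line.

- If neither point is regular, then $\rho_1\le\mu$ outside $J_2$. Hence $\rho_2(J_2)=\rho_1(J_2)\ge\mu(J_2)$. This is impossible, since $\rho_2/\mu$ is nonincreasing and nonconstant.
- If only $t_1$ is regular, then $\rho_2>\rho_1$ on $[t_1,t_2]$. The same holds on $J_1$, where $\rho_2/\rho_1$ is nonincreasing. Since $\rho_2=\rho_1$ on $J_2$, this contradicts normalization.
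- If only $t_2$ is regular, then $\rho_1<\mu$ on $[t_1,t_2]$. The same holds on $J_2$, where $\rho_1/\mu$ is decreasing. Since $\rho_1=\mu$ on $J_1$, this also contradicts normalization.

So both points are regular, and $\rho_1,\rho_2$ are continuous. The ratio $\rho_1/\mu$ is at least 1 on $I_1$ and decreases outside $I_1$. The ratio $\rho_2/\rho_1$ is at most 1 on $I_2$ and is nonincreasing outside $I_2$. Thus each of $\rho_1-\mu$ and $\rho_2-\rho_1$ is first nonnegative and then nonpositive. Each has integral zero, so the pair is admissible.

Finally, $g=q$ wherever $\rho_2\ne\rho_1$, and $u+g=p+q$ wherever $\rho_1\neq\mu$. Every step in the proof of Lemma 2 is therefore an equality, and

$$
\max_{\mathcal R(b,\beta)}(2w_1F_1+2w_2F_2)=\min_{p,q>0}\mathcal D(p,q).
$$

### 3. Proof of Theorem 2

By Proposition 1 and concavity of the fidelity, $\mathcal R(b,\beta)$ is compact, convex and downward closed in $[0,1]^2$. It is thus determined by its supporting half-planes with $w_1,w_2>0$.

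Let $Z_1,Z_2$ be the two radicands on the left of (4). By (B3), membership in $\mathcal R(b,\beta)$ is equivalent to

$$
(1+p/q)Z_1+(1+q/p)Z_2\ge W_2\qquad\text{for all }p,q,\alpha_1,\alpha_2>0.
$$

This forces $Z_1\ge0$, while $Z_2\ge0$ always holds. The infimum of the left side over $p/q$ is then $(\sqrt{Z_1}+\sqrt{Z_2})^2$. ∎

## Appendix C: Derivation of the Threshold and the Closed Formula

We prove Theorem 1. Let $\beta=0$, $\sigma=\sqrt C$ and $\omega=|1-C|/(1+C)$, so that $F_0^4=1-\omega^2$. For an admissible pair put

$$
d_0^2=2-2F_0,\qquad d_1^2=2-2F(\rho_1,\nu),\qquad d_2^2=2-2F(\rho_2,\mu).
$$

By Proposition 1, $\Delta(C)$ exists, and $\sqrt2\,\Delta(C)$ is the infimum of $d_1+d_2$ over $b$ and admissible pairs. The choice $b=0$, $\rho_1=\rho_2=\mu$ gives $d_0$. This settles $C=1$. For $C\ne1$ we must decide whether $d_1+d_2\ge d_0$ always holds.

### 1. Strict Improvement when $C<C_*$

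For $C<1$ define

$$
\ell(x)=L\,e^{-(C^{-1}-1)x^2/4},\qquad\hat\ell(x)=\ell(x_+),\qquad P=\frac{L-F_0}{2},\qquad c=\frac{L+F_0}2-1 .
$$

When $b=0$, we have $\ell=\sqrt{\nu/\mu}$. Under $\varphi$, the function $\ell$ has mean $F_0$ and second moment 1. Hence $\hat\ell$ has mean $1+c$ and variance $\Sigma^2=P^2+\frac12(1-F_0^2)$, and

$$
4(\Sigma^2-d_0^2)=(L-F_0)^2-2(1-F_0)(3-F_0).\tag{C1}
$$

The identities $LF_0=\sqrt{1+\omega}$ and $F_0/L=\sqrt{1-\omega}$ give

$$
\frac{(L-F_0)^2}{(1-F_0)(3-F_0)}=\frac{1+\omega}{(1+\sqrt{1-\omega})^2}\cdot\frac{(1+F_0)(1+F_0^2)}{F_0^2(3-F_0)}.
$$

Both factors increase strictly with $\omega$. Their product runs from $1/2$ to $\infty$, so (2) has a unique root in $(0,1)$. Moreover, $\Sigma>d_0$ exactly when $C<C_*$. At $\sigma=0.3$ the two sides of (2) are $1.174\ldots$ and $1.165\ldots$, so $\sqrt{C_*}>0.3$.

Let $C<C_*$ and $b=0$. Put $f_2=\hat\ell-1-c$, which is nonincreasing, has mean zero, and equals $P$ for $x\le0$. For $\eta>0$, let $f_1$ equal $0$ for $x<-\eta$, equal $P/(2\mu([-\eta,0]))$ on $[-\eta,0]$, and equal $f_2$ for $x>0$. Then

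$$
0\le\int_{-\infty}^xf_1\mu\le\int_{-\infty}^xf_2\mu\qquad\text{for all }x.
$$

So $\rho_j=(1+tf_j)\mu$ defines an admissible pair for small $t>0$. Since $f_1,f_2$ are bounded, Taylor expansion gives

$$
d_1+d_2=d_0+\frac t2\Big(\Sigma-\frac1{d_0}\int f_1\ell\mu\Big)+O(t^2).
$$

As $\eta\to0$, the integral tends to $\Sigma^2$. Because $\Sigma>d_0$, choosing $\eta$ and then $t$ small gives $d_1+d_2<d_0$.

### 2. A Lower Bound on the Sum of the Errors

Let $0<\lambda<1$ and $\epsilon=1-\lambda$. Since $(d_1+d_2)^2=\inf_\lambda(d_1^2/\lambda+d_2^2/\epsilon)$, we may fix $\lambda$. Apply Lemma 2 with $w_1=1/\lambda$, $w_2=1/\epsilon$, $u=U/\lambda$ and $g=G/\epsilon$. This gives

$$
\frac{d_1^2}\lambda+\frac{d_2^2}\epsilon\ge H:=\frac1\lambda\int\Big[(1-U)\mu+\Big(1-\frac1U\Big)\nu\Big]-\frac1\epsilon E\Big[G+\frac1G-2\Big],\tag{C2}
$$

where $E$ is expectation under $\mu$. It holds whenever $U,G>0$ and both $G$ and $\epsilon U+\lambda G$ are nondecreasing. Our task is to find such $U,G$ with $H\ge d_0^2$.

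Put $j(t)=(t-1)^2/(\lambda+\epsilon t)$. For a positive function $v$ and $U=v/(\lambda+\epsilon v)$, the first term of $H$ equals

$$
H_0(v)+\epsilon Ej(v),\qquad\text{where}\quad H_0(v)=2-\int\frac\nu v-Ev.\tag{C3}
$$

If $v$ is nonincreasing, we may take $G=1/(\lambda+\epsilon v)$. Then $\epsilon U+\lambda G=1$ and $H=H_0(v)$.

### 3. Optimality when $C>1$

In this subsection $\ell=\sqrt{\nu/\mu}$ and $\gamma=b^2/(4(C-1))$. We have $\min\ell=Le^{-\gamma}$, $E\ell=F_0e^{-\omega\gamma}$ and $L\le F_0<1$.

We first dispose of large $|b|$. A suitable multiple $v$ of $e^{bx/(1+C)}$ has $H_0(v)=2-2e^{-\omega\gamma}$. For $b\le0$ this $v$ is nonincreasing, so $H=H_0(v)$ is available. For $b>0$, the choice $U=v$, $G=1$ gives $H=H_0(v)/\lambda$. We may therefore assume $e^{-\omega\gamma}>F_0$.

This assumption implies $1-e^{-\gamma}\le2\omega$. Indeed, if $\omega<1/2$, then $\omega\gamma<-\frac14\log(1-\omega^2)\le\omega^2/3$. By concavity of $1-e^{-t}$,

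$$
\frac1LE(L-\ell)_+^2\le L(1-e^{-\gamma})^2\le2F_0(1-e^{-\omega\gamma}).\tag{C4}
$$

The set $\{\ell\le L\}$ is an interval $[x',x_0]$. Its right endpoint is $x_0=-b/(\sigma-1)$ if $b\le0$, and $x_0=b/(\sigma+1)$ if $b>0$. Let $v=\ell$ on $(-\infty,x')$ and $v=L$ elsewhere. This function is nonincreasing, and $H_0(v)=2-2E\ell-E[(\ell-v)^2/v]$. By (C4),

$$
H_0(v)\ge d_0^2-\frac1L\int_{x_0}^\infty(\ell-L)^2\mu .
$$

The associated $U$ takes the constant value $K=L/(\lambda+\epsilon L)$ on $(x_0,\infty)$. Write $K=L+t(1-L)$, so that $0<t<1$ and $\lambda K=L(1-t)$. Replace $U$ by $\max(K,\ell)$ on $(x_0,\infty)$, and keep $G$. The monotonicity conditions are preserved, and $H$ increases by

$$
\frac1L\int_{x_0}^\infty\frac{\big(\ell-L-t(1-L)\big)_+^2}{1-t}\,\mu .
$$

The integrand is convex in $t$, so it lies above its tangent at $t=0$. Hence $H\ge d_0^2+tY/L$, where

$$
Y=\int_{x_0}^\infty\big[\nu-2\sqrt{\mu\nu}+L(2-L)\mu\big].
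$$

It remains to show $Y\ge0$. Let $M(z)=\int_0^\infty e^{-zy-y^2/2}dy$ and $\kappa_\pm=(\sigma\pm1)/\sqrt{2(1+C)}\in(0,1]$. We have $(x_0-b)/\sigma=\pm x_0$, with the upper sign for $b\le0$ and the lower sign for $b>0$. Therefore

$$
Y/\varphi(x_0)=M(\pm x_0)+L(2-L)M(x_0)-2F_0M(\kappa_\pm x_0).
$$

Since $F_0/\kappa_+=2L/(1+L^2)$, we also have

$$
1+L(2-L)-\frac{2F_0}{\kappa_+}=\frac{(1-L)^3(1+L)}{1+L^2}\ge0.\tag{C5}
$$

For the upper sign, a change of variable gives $\kappa_+M(\kappa_+x_0)\le M(x_0)$, and (C5) yields $Y\ge0$. For the lower sign, use that $M$ is convex and decreasing and that $L(2-L)\le1$. This gives $Y/\varphi(x_0)\ge[1+L(2-L)-2F_0]M(0)$, which is nonnegative by (C5). Thus $H\ge d_0^2$.

### 4. Optimality when $C_*\le C<1$

Translate the line so that $\nu$ is the density of $N(0,C)$ and $\mu$ is that of $N(a,1)$, where $a=-b$. We return to the function $\ell$ and the constants $P,c,\Sigma$ of Subsection 1. Here $\sigma>0.3$ and $\Sigma\le d_0$. Also $c\ge0$, since $LF_0\ge1$.

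Define $\xi\ge0$ by $\xi^2=1-e^{-\omega a^2/2}$. Gaussian integration gives

$$
\int\frac\nu\ell=F_0,\qquad E\ell=F_0(1-\xi^2),\qquad E\ell^2=(1-\xi^2)^{1+C}.\tag{C6}
$$

For $0\le s\le\xi$ and $h\ge s$, put

$$
N_{s,h}=E\big[(\hat\ell-1-h)^2-(\ell-1-s)^2\big],\qquad T_s=E\big[(\hat\ell-\ell)(\ell-1-s)^2\big].
$$

**Lemma 3.** *We have $d_1+d_2\ge d_0$ if some such $s,h$ satisfy*

$$
\text{(i)}\quad N_{s,h}\le LF_0(\xi^2-s^2)\qquad\text{or}\qquad\text{(ii)}\quad N_{s,h}\le2\sqrt{F_0(\xi^2-s^2)T_s}.
$$

*Proof.* Let $v=\ell/(1+s)$, $\hat v=\hat\ell/(1+s)$ and $\hat w=\lambda+\epsilon\hat v$. Choose

$$
U=\frac{v}{\lambda+\epsilon v},\qquad G=\frac1{\hat w}+\eta,\qquad\eta=\Big(1-\frac1{E\hat w}\Big)_+ .
$$

On $x\le0$, the function $U$ increases and $G$ is constant. On $x\ge0$, the function $G$ increases and $\epsilon U+\lambda G$ is constant. So (C2) applies.

Put $\bar v=\max(1,E\hat v)$. Jensen's inequality for the concave function $t/(1+\eta t)$ gives $E[G+1/G-2]\le\epsilon^2[Ej(\hat v)-j(\bar v)]$. With (C3),

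$$
H\ge H_0(v)+\epsilon E[j(v)-j(\hat v)]+\epsilon j(\bar v).
$$

Let $\tau=\epsilon/(\lambda+\epsilon v(0))\le1/v(0)$. For $0<t\le v(0)$,

$$
\epsilon j(t)=\frac{\tau(t-1)^2}{1-\tau(v(0)-t)}\ge\tau(t-1)^2+\tau^2(v(0)-t)(t-1)^2,
$$

with equality at $t=v(0)$. Apply this on $x<0$, where $\hat v=v(0)$, and note that $v=\hat v$ elsewhere. It also gives

$$
\epsilon j(\bar v)\ge\tau(E\hat v-1)_+^2\ge\tau\big[2h'(E\hat v-1)-h'^2\big],\qquad h'=\frac{h-s}{1+s}\ge0.
$$

By (C6), $H_0(v)=d_0^2+F_0(\xi^2-s^2)/(1+s)$. Collecting terms, with $\tau'=\tau/(1+s)\le1/L$, we get

$$
(1+s)(H-d_0^2)\ge F_0(\xi^2-s^2)-\tau'N_{s,h}+\tau'^2T_s .
$$

Since $T_s\ge0$, either (i) or (ii) makes the right side nonnegative. ∎

To verify these conditions we use a single-crossing rule. Suppose $f$ is first nonpositive and then nonnegative on $(0,\infty)$, where either part may be absent. Suppose $r$ is nonincreasing with $0\le r\le r_0$. Comparing $r$ with its value at the crossing point gives

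$$
\int_0^\infty fr\varphi\le r_0\Big(\int_0^\infty f\varphi\Big)_+.\tag{C7}
$$

Put $y=L-\ell$, which is even and increases on $(0,\infty)$. We also note that $F_0=\sqrt{2\sigma/(1+\sigma^2)}$ is increasing and concave in $\sigma\in(0,1]$.

**The case $a\le0$.** We have $(\hat\ell-1-c)^2=P^2+y(y-2P)1_{x>0}$ and $\int_0^\infty y(y-2P)\varphi=\frac12(1-F_0^2)$. So (C7), with $r=e^{ax-a^2/2}$, gives $E(\hat\ell-1-c)^2\le\Sigma^2$. By (C6) and Bernoulli's inequality,

$$
E(\ell-1)^2\ge d_0^2+(2F_0-1-\sigma^2)\xi^2 .
$$

The coefficient of $\xi^2$ is concave in $\sigma$, positive at $0.3$, and zero at $1$. Hence $N_{0,c}\le\Sigma^2-d_0^2\le0$, and (i) holds.

**Estimates for $a>0$.** Put

$$
\theta=1-\frac{L+L^{-3}}2=1-\frac{L}{1+\omega},\qquad Q=\frac{(L-1)^2}2-(1-F_0),\qquad z=\frac{L\omega a}{\sqrt{2\pi}} .
$$

Direct substitution gives $Q-c^2=\Sigma^2-d_0^2\le0$.

The function $\theta$ is concave in $L$, vanishes at $L=1$, and is positive at $\sigma=0.3$. Thus $\theta\ge0$. Its maximum is $1-2\cdot3^{-3/4}<1/8$, attained at $L=3^{1/4}$. Also $\theta\le\omega/2$, because $L=\exp(\frac12\operatorname{artanh}\omega)\ge1+\omega/2$. Hence $\theta\le\sqrt\omega/4$.

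From $z^2=-(L^2\omega/\pi)\log(1-\xi^2)$ and $te^{-t}\le1-e^{-t}$, we obtain

$$
ze^{-a^2/2}\le L\sqrt{\omega/\pi}\,\xi,\qquad\qquad z\le1.011\,L\sqrt{\omega/\pi}\,\xi\quad\text{if }\xi\le0.2.\tag{C8}
$$

Let $f=y(y-2L+2+2s)$. Gaussian integration gives

$$
\int_0^\infty f\varphi=2sP-Q,\qquad a\int_0^\infty xy\varphi=z,\qquad a\int_0^\infty xf\varphi=2(\theta+s)z.
$$

Moreover $N_{s,s}=-e^{-a^2/2}\int_0^\infty fe^{-ax}\varphi$. Applying (C7) to $xf$, with $r=(1-e^{-ax})/x\le a$, yields

$$
N_{s,s}\le e^{-a^2/2}\big[Q-2sP+2(\theta+s)z\big].\tag{C9}
$$

Next, $E\hat\ell-E\ell=\int_0^\infty y(x)\varphi(x+a)dx$ equals $P$ at $a=0$. Its derivative in $a$ is $-\int_0^\infty y'(x)\varphi(x+a)dx\ge-\int_0^\infty xy\varphi$. Hence $E\hat\ell-1\ge c-z-F_0\xi^2$. We insert this, and $N_{0,0}\le c^2+2\theta z$ from (C9), into the identity

$$
N_{s,c}=N_{0,0}-2c(E\hat\ell-1)+c^2-2s(1-E\ell)-s^2 .
$$

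The result is

$$
N_{s,c}\le2(c+\theta)z+2(c-s)F_0\xi^2-2s(1-F_0)-s^2.\tag{C10}
$$

**The case $a>0$, $0.4\le\sigma<1$.** With $W=\sqrt{1+L^4}/(1+L)$, we have

$$
\frac{(L-1)^2}{1-F_0}=W^2+\frac{\sqrt2\,WL}{1+L}.
$$

This increases with $L\ge1$ and equals $1.99\ldots<2$ at $\sigma=0.4$. Thus $Q\le0$. Also $F_0\ge0.83$.

If $\xi\ge0.17\sqrt\omega$, then (C8), (C9) and $\theta\le1/8$ give $N_{0,0}\le2\theta L\sqrt{\omega/\pi}\,\xi\le LF_0\xi^2$. So (i) holds.

If $\xi<0.17\sqrt\omega$, then $\theta+\xi\le0.42\sqrt\omega$. By (C8), $(\theta+\xi)z\le0.24\,L\omega\xi$. This is at most $\xi P$, since $P=\frac L2(1-\sqrt{1-\omega})\ge L\omega/4$. Hence $N_{\xi,\xi}\le0$ by (C9), and (i) holds again.

**The case $a>0$, $\sqrt{C_*}\le\sigma\le0.4$.** The quantities $L,F_0,\omega,c,\theta$ are monotone for $\sigma\in[0.3,0.4]$. For $c$, this follows from $dc/d\sigma=(\omega F_0-L)/(4\sigma)<0$. Evaluation at the endpoints gives

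$$
0.741\le F_0\le0.8305,\qquad0.2\le c\le0.284,\qquad\theta\le0.083,\qquad0.724\le\omega\le0.835,
$$

$$
1.011\,L\sqrt{\omega/\pi}\le0.952,\qquad 2\sqrt{\omega/\pi}/F_0\le1.39 .
$$

The function $c+\theta=(F_0-\sigma^{3/2})/2$ is concave. At $\sigma=0.35$ its value is $0.2913\ldots$ and its slope has modulus less than $0.003$. Hence $c+\theta\le0.292$ on the interval.

*Suppose $\xi\ge0.2$.* Take $s=h=Q_+/(2P)$. We have

$$
\theta+\frac Q{2P}=c+\theta-\frac{1-F_0^2}{4P}=c+\theta-\frac{\omega(1+\sqrt{1-\omega})}{2(L+LF_0^2)}\le0.292-\frac{1.104}{2(1.826+1.091)}\le0.103 .
$$

Here $\omega(1+\sqrt{1-\omega})$, $L$ and $LF_0^2$ are each monotone on the interval and are bounded by their endpoint values. Thus $s\le\theta+s\le0.103$. By (C8) and (C9),

$$
\frac{N_{s,s}}{LF_0}\le1.39\times0.103\,\xi\le\xi^2-0.103^2\le\xi^2-s^2,
$$

which is (i).

*Suppose $\xi<0.2$.* Take $s=\xi/2$ and $h=c$. By (C8) and (C10),

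$$
\frac{N_{s,c}}{2\xi}\le0.292\times0.952-0.0847+0.111\,\xi-0.37\,\xi^2<0.202.\tag{C11}
$$

We now bound $T_s$ from below. We have $a<0.34$. For $|x|\ge0.9$, the value $\ell(x)$ increases with $\sigma$, while $L$ decreases. So $(L-\ell)(1+s-\ell)^2$ is at least the value of $(L-\ell)(1-\ell)^2$ at $\sigma=0.4$, and that value increases with $|x|$. This gives the following lower bounds.

| $t$ | 0.9 | 1.1 | 1.3 | 1.6 |
|---|---|---|---|---|
| $(L-\ell)(1+s-\ell)^2$ for $x\le-t$ | 0.21 | 0.57 | 0.96 | 1.36 |
| $\Phi(-t-0.34)$ | 0.107 | 0.074 | 0.050 | 0.026 |

Consequently

$$
T_s\ge0.21\times0.107+0.36\times0.074+0.39\times0.050+0.40\times0.026>0.079 .
$$

The right side of (ii) is therefore at least $2\xi\sqrt{0.75\times0.741\times0.079}>2\xi\times0.209$. By (C11), condition (ii) holds.

All values of $b$ and all $C\ge C_*$ have now been covered, and Theorem 1 follows. ∎

## Appendix D: Proof of Theorem 3

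Let $\beta=0$, and let $\mu,\nu$ again be as in Sec. III. Put $I=[b-\sqrt\sigma,b+\sqrt\sigma]$. As $\sigma\to0$, we have $\mu(I)\to0$ and $\nu(I)\to1$, uniformly in $b$.

For an admissible pair, put $t=\sqrt{1-F(\rho_2,\mu)^2}$. This number bounds the total variation distance between $\rho_2$ and $\mu$. Admissibility gives

$$
\rho_1(I)\le\int_{-\infty}^{b+\sqrt\sigma}\rho_2-\int_{-\infty}^{b-\sqrt\sigma}\mu\le t+\mu(I).
$$

Hence $F(\rho_1,\nu)\le\sqrt{\rho_1(I)}+\sqrt{1-\nu(I)}\le\sqrt t+o(1)$, uniformly over $b$ and admissible pairs. This proves the lower bound.

Conversely, fix $0<t<1$ and choose $b$ with $\Phi(b)=(1-t)/2$. Define

$$
\rho_2=\frac{1+t}{1-t}\,\mu1_{x<b}+\frac{1-t}{1+t}\,\mu1_{x>b},\qquad\rho_1=\min(\mu,\rho_2)+t\,\frac{\nu1_I}{\nu(I)} .
$$

The distribution function of $\rho_1$ agrees with that of $\mu$ to the left of $I$, and with that of $\rho_2$ to the right of $I$. On $I$, the distribution functions of $\rho_2$ and $\mu$ differ by $t-o(1)$, while the last term of $\rho_1$ puts mass $t/2$ on each half of $I$. So the pair is admissible for small $\sigma$. It has $F(\rho_2,\mu)=\sqrt{1-t^2}$ and $F(\rho_1,\nu)\ge\sqrt{t\,\nu(I)}\to\sqrt t$. Proposition 1 gives the matching upper bound. ∎
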